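\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\code}{\mathsf{C}}

\title{The Dimension Limit of Distributional Regression: A Phase Transition for Multivariate Mixed-Type Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative distributional regression aims to reproduce the joint behavior of many responses. We ask how many responses can be learned jointly from $n$ observations in the compositional model of mixed engression, where each continuous or binary response depends on a bounded number of covariates and noise coordinates. Error is measured by the per-coordinate Wasserstein distance, which can stay bounded away from zero when the full-response energy distance is exponentially small. We show that the critical response dimension is $d=n^{1+o(1)}$. If $d\le n^{1-\gamma}$ and the covariate and noise dimensions are polynomial in $n$, a minimum-distance estimator converges at a polynomial rate under Gaussian or Student-$t$ noise. If $d\ge n^{1+\gamma}$, no estimator is uniformly consistent. This holds at every smoothness level, with five inputs per response, a sufficiently large fixed H\"older radius, and noise dimension of order $d$. We also characterize the regime $d\ge n^{1+\gamma}$ when all but $k_0\ge1$ of subexponentially many noise coordinates affect boundedly many responses. With $p$ covariates, uniform consistency is then possible if and only if $p+k_0=o(\log n)$. For single-layer Gaussian models with smoothness $\beta\le1$, polynomial dimensions, at least half of the responses continuous, $k_0\ge2$, and $p+k_0$ fixed and large enough, the minimax rate is $n^{-\beta/(p+k_0)}$ up to logarithmic factors. Thus the curse of dimensionality returns, although every response is a sparse function. The lower bounds are built from linear probabilistically checkable proofs of proximity.
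\end{abstract}

\section{Introduction}\label{sec:intro}

The reason to fit a multivariate conditional distribution, instead of one regression for each response, is to learn how the responses vary together. Engression does this by training a generator, which maps covariates and noise to a response vector, under an energy score \citep{shen2025}. Recent extensions cover discrete and mixed outcomes \citep{hwang2026,shen2026}. In applications the number of responses can be comparable to the sample size: \citet{shen2026} model 242 species using 600 training plots. It is therefore important to know how large the response dimension $d$ can be, relative to the sample size $n$, before the joint distribution becomes impossible to learn.

Convergence rates for engression and related estimators have been obtained by \citet{chai2026}, \citet{huang2026}, \citet{chen2026}, and \citet{tan2026}. For fixed dimensions, \citet{kunkel2026} derive minimax rates under a family of scoring rules, and \citet{park2026} study minimax rates under Wasserstein loss. \citet{schreuder2021} give bounds governed by the latent dimension of a generator. The closest work is \citet{hwang2026}, who adapt the compositional classes of \citet{schmidthieber2020} to mixed responses. They prove that their estimator, mixed engression, is consistent in a bounded energy distance when $d$ grows like a sufficiently small power of $n$, with exponent below $1/2$. Their analysis leaves two questions open. First, energy distances lose sensitivity in high dimensions \citep{chakraborty2021}, so this consistency need not imply that the joint distribution is recovered. Second, no lower bound shows that any restriction on $d$ is needed. Each response has bounded complexity and each observation supplies $d$ numbers, so one might expect $d$ to enter only through its logarithm.

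We answer both questions using the per-coordinate Wasserstein distance. For binary responses, this is the smallest expected fraction of coordinates that must be changed to turn a generated vector into a true one. It is a lenient criterion: the distribution of $d$ independent bits can be learned at rate $n^{-1/2}$ for every $d$. In the model of \citet{hwang2026} with polynomially many inputs, we show that the joint conditional distribution can be learned at a polynomial rate when $d\le n^{1-\gamma}$. Our main result is that no estimator is uniformly consistent when $d\ge n^{1+\gamma}$. This holds already for single-layer models with five inputs per response, any smoothness, a large enough fixed radius, and noise dimension of order $d$.

We then identify the source of the difficulty. Call an input \emph{shared} if it is a covariate or one of $k_0\ge1$ designated noise coordinates, and let every other noise coordinate affect at most a large constant number of responses. For $d\ge n^{1+\gamma}$ and subexponential noise dimension, uniform consistency is possible exactly when the number of shared inputs is $o(\log n)$. Under the further conditions of Corollary~\ref{cor:rate}, which include Gaussian noise and smoothness $\beta\le1$, we find the minimax rate up to logarithmic factors. Its exponent is $\beta$ divided by the \emph{total} number of shared inputs. Sparsity therefore stops protecting against the curse of dimensionality once $d$ exceeds $n$ by a polynomial factor.

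The lower bound hides a large table in the dependence among the responses. An observation reveals only the table entries selected by its shared inputs. Yet a sampler that has those entries wrong must be wrong in many response coordinates. We combine these properties using additive secret sharing \citep{benaloh1990} and the linear proofs of proximity of \citet{bghsv2006}. Hiding information behind local functions of random bits is the idea of randomized encodings \citep{aik2006}; our construction must also be robust in Hamming distance and of nearly linear size. \citet{chen2022} used pseudorandom generators to separate weak discrepancies from Wasserstein distance under cryptographic assumptions. Our bounds are unconditional and apply to all estimators.

\subsection{Notation}

Write $[N]=\{1,\ldots,N\}$, $a\wedge b=\min\{a,b\}$, and $a\vee b=\max\{a,b\}$. For a vector $w$ over the two-element field $\F$, $|w|$ is its number of nonzero entries. The noise distribution function $F$ is Student-$t_\nu$ with $\nu>0$, or standard Gaussian. The Gaussian case is written $\nu=\infty$, with $1/\nu=0$. For a generator $g$, $P_{g\mid x}$ is the distribution of $g(x,\epsilon)$. Unless stated otherwise, constants $c,C>0$ depend only on the structural parameters in Assumption~\ref{assu:model}.

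\section{Preliminaries}\label{sec:prelim}

This section defines the distances and function classes used below.

\subsection{Energy and Transport Distances}

Let $\mathcal Y=\mathbb R^{d_c}\times\{0,1\}^{d_b}$ and $d=d_c+d_b$. The full-response energy distance of \citet{hwang2026} is
\[
\mathrm{ED}_F(P,P')=-\iint\rho\left(\frac{\|y^c-z^c\|^2}{d_c}+\frac{\|y^b-z^b\|^2}{d_b}\right)(P-P')(dy)\,(P-P')(dz),\qquad \rho(t)=\frac{t}{1+t}.
\]

\begin{definition}[Per-coordinate Wasserstein distance]
Let $D(y,z)=d^{-1}\sum_{j=1}^d(|y_j-z_j|\wedge1)$. Define $W(P,P')=\inf\E D(Y,Y')$, where the infimum is over couplings of $Y\sim P$ and $Y'\sim P'$. For conditional distributions, set $\cW(P,P')=\E_XW(P_{\cdot\mid X},P'_{\cdot\mid X})$.
\end{definition}

No moment condition is needed. By Kantorovich duality, $W(P,P')$ is the maximum of $\int\phi\,d(P-P')$ over functions $\phi:\mathcal Y\to[0,1]$ that are $1$-Lipschitz for $D$.

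\subsection{Compositional Classes}

A function lies in the bounded H\"older ball with parameters $(\beta,K)$ if the supremum norms of its partial derivatives of order less than $\beta$, together with the corresponding H\"older seminorms of those of the highest such order, sum to at most $K$. The unbounded ball leaves out the supremum norm of the function itself.

\begin{definition}[Compositional maps]
A map $f=f_q\circ\cdots\circ f_0$ has parameters $(q,\boldsymbol t,\boldsymbol\beta,\boldsymbol K)$ if each coordinate of $f_i$ depends on at most $t_i$ arguments and lies in the H\"older ball with parameters $(\beta_i,K_i)$. A \emph{bounded} composition uses bounded balls, and its intermediate values lie in fixed compact intervals. An \emph{unbounded} composition uses unbounded balls, and its intermediate domains are Euclidean spaces. Intermediate widths are arbitrary.
\end{definition}

\section{Estimating the Joint Distribution}\label{sec:method}

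We state the model, show that a small energy distance does not imply a small transport error in it, and define the estimator used for the upper bounds.

\subsection{Mixed-Response Model}

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathcal Y$, where $p\ge1$ and the distribution of $X$ is arbitrary. The following assumption collects the conditions of \citet{hwang2026}.

\begin{assumption}[Compositional model with a threshold margin]\label{assu:model}
There is a vector $\epsilon$ of $k$ independent variables with distribution function $F$, independent of $X$, such that, coordinatewise,
\[
Y^c=f^c(X,\epsilon),\qquad Y^b=\mathbf 1\{f^b(X,F(\epsilon))\ge0\}.
\]
The map $f^c$ is an unbounded composition whose component functions are at most $C_{\rm anc}$ in absolute value at the origin. The map $f^b$ is a bounded composition. Their parameters are $(q_a,\boldsymbol t_a,\boldsymbol\beta_a,\boldsymbol K_a)$, $a\in\{b,c\}$. For all $x$, $j$, and $0<u\le r_0$,
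\[
\Pr\{|f^b_j(x,F(\epsilon))|\le u\}\le C_{\rm mar}u.
\]
\end{assumption}

Tracing response $j$ back through the composition gives a tree with at most $T=\max_a\prod_it_{a,i}$ leaves. Let $S_j\subseteq[k]$ be the set of noise coordinates among these leaves. The \emph{fan-out} of a noise coordinate is the number of sets $S_j$ that contain it.

\begin{definition}[Shared inputs and minimax risk]
Let $\mathcal P(k_0,\Delta)$ be the set of distributions satisfying Assumption~\ref{assu:model} in which all but at most $k_0$ noise coordinates have fan-out at most $\Delta$, where $\Delta\ge1$. The exceptional noise coordinates and the covariates are the \emph{shared inputs}. Define
\[
\mathcal R_n(k_0,\Delta)=\inf_{\hat P}\sup_{P\in\mathcal P(k_0,\Delta)}\E\,\cW(\hat P,P).
\]
\end{definition}

The class $\mathcal P(0,d)$ is the whole model of Assumption~\ref{assu:model}. For fixed $\Delta$, the class describes $k_0$ latent factors together with locally dependent idiosyncratic noise.

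\begin{example}[Small energy distance with large transport error]\label{ex:gallager}
By \citet{gallager1963}, there is $\delta_1>0$ with the following property. For large $d_b$ divisible by six, some $(d_b/2)\times d_b$ matrix $A$ over $\F$ has three ones in each column, six in each row, and no linearly dependent set of fewer than $\delta_1d_b$ columns.

Put $Y^c=0$. Under $P$, let $Y^b=A^\top r$, where $r_l=\mathbf 1\{F(\epsilon_l)<1/2\}$. Under $P'$, let $Y^b$ be uniform. A parity of three bits is obtained by thresholding the Lipschitz score $\pm\min_l|F(\epsilon_l)-1/2|$, with sign given by the parity. Hence both distributions lie in $\mathcal P(0,6)$ for a Lipschitz model with $C_{\rm mar}=6$.

The two distributions have the same marginals on fewer than $\delta_1d_b$ coordinates. Replacing $\rho$ by a polynomial of degree less than $\delta_1d_b$ therefore makes the integral defining $\mathrm{ED}_F$ vanish. Truncating the series $(1+t)^{-1}=\frac23\sum_{i\ge0}\{(1-2t)/3\}^i$ gives
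\[
\mathrm{ED}_F(P,P')\le4\cdot3^{-\delta_1d_b}.
\]
However, $P$ has at most $2^{d_b/2}$ support points, and Hamming balls of radius $d_b/10$ around them cover a vanishing fraction of the cube. Thus $W(P,P')\ge\{1/10-o(1)\}d_b/d$. Binary augmentation does not help, because the binary and full-response energy distances coincide here.
\end{example}

\subsection{Finite-Sample Estimator}\label{sec:estimator}

Let $\beta^*_{a,i}=\beta_{a,i}\prod_{l>i}(\beta_{a,l}\wedge1)$, and fix any $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
\frac1\alpha>\max_{a,i}\frac{t_{a,i}}{\beta^*_{a,i}}+\frac1\nu\max_i\frac{t_{c,i}}{\beta_{c,i}\wedge1}.
\end{equation}
Constants in the upper bounds may also depend on $\alpha$. Write $y_j(x,\epsilon)$ for the $j$th response as a function of the inputs.

\begin{proposition}[Coordinatewise covering]\label{prop:cover}
For $\delta\in(0,1/2]$, there are finite sets $\mathcal N^c$ and $\mathcal N^b$ of real-valued and binary-valued functions, each of log-cardinality at most
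\[
H=C\{\delta^{-1/\alpha}+\log(p+k)\},
\]
with the following property. For every response $y_j$ of every model satisfying Assumption~\ref{assu:model}, the corresponding set contains a function $g_j$ with $\sup_x\E\{|y_j(x,\epsilon)-g_j(x,\epsilon)|\wedge1\}\le C\delta$.
\end{proposition}

Partition $[0,1]^p$ into cubes of side $1/J$, and let $[x]_J$ be the center of the cube containing $x$. Let $\mathcal G$ be the set of generators $(g_j([x]_J,\epsilon))_{j\le d}$ with each $g_j$ in the corresponding set. For $g,g'\in\mathcal G$, choose $\phi^{g,g'}(x,\cdot)$ to attain the dual formula for $W(P_{g\mid x},P_{g'\mid x})$, making one choice on each cube. Let $\Phi$ be the set of these functions, and write $\phi_g(x)=\int\phi(x,y)P_{g\mid x}(dy)$. The estimator is
\begin{equation}\label{eq:est}
\hat g\in\arg\min_{g\in\mathcal G}\ \max_{\phi\in\Phi}\left|\frac1n\sum_{i=1}^n\{\phi(X_i,Y_i)-\phi_g(X_i)\}\right|.
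\end{equation}
This is a transport version of the minimum-distance method of \citet{yatracos1985}. It produces valid mixed-type samples and does not use the sets $S_j$.

\section{Finite-Sample Theory}\label{sec:theory}

We give upper bounds, then lower bounds, and then combine them. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Upper Bounds}

\noindent\textbf{Rate Parameters.} Define
\[
\bar\beta=\min_a\prod_i(\beta_{a,i}\wedge1),\qquad \beta_\circ=\bar\beta\wedge\frac1{1+1/\nu},\qquad \kappa=p+(k_0\vee2),
\]
and
\[
\Gamma_n(u)=\left(\frac un\right)^{\alpha/(2\alpha+1)}+\left\{\frac{u\log(p+k)}n\right\}^{1/2}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $n,p,d,k,k_0,\Delta$, each of the following bounds is attained by \eqref{eq:est} with a suitable choice of $\delta$ and $J$:
\begin{align}
\mathcal R_n(0,d)&\le C\,\Gamma_n(d),\label{eq:upA}\\
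\mathcal R_n(k_0,\Delta)&\le C\,\Gamma_n(\Delta)+Cn^{-\beta_\circ/\kappa}\left(1+\frac{\log n}{\kappa}\right)^2.\label{eq:upB}
\end{align}
\end{theorem}

Bound \eqref{eq:upA} follows from a standard entropy argument. It is logarithmic in the number of inputs but requires $d\ll n$. Bound \eqref{eq:upB} does not involve $d$, because concentration in the low-fan-out noise offsets the size of $\mathcal G$. In exchange, it suffers a curse of dimensionality in the shared inputs. The next result shows that no estimator can combine the advantages of the two bounds.

\subsection{Lower Bounds}

The lower bounds need only one compositional layer.

\begin{assumption}[Single-layer model]\label{assu:single}
Both blocks have $q_a=0$, $t_{a,0}=t\ge5$, $\beta_{a,0}=\beta>0$, and $K_{a,0}\ge K_0$. Moreover, $C_{\rm anc}\ge1$, $C_{\rm mar}\ge2$, $k\ge k_0+5d$, and $\Delta\ge\Delta_0$. Here $K_0=K_0(\beta,\nu)$ and the absolute constant $\Delta_0$ are fixed in Appendix~\ref{app:lower}.
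\end{assumption}

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose Assumption~\ref{assu:single} holds. Fix $\gamma,\zeta>0$ and let $d\ge n^{1+\gamma}$. The following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $\Delta\ge n^{1+\gamma}$, then $\mathcal R_n(k_0,\Delta)\ge c(\beta,\gamma)>0$.
\item[(b)] If $k_0\ge1$ and $p+k_0\ge\zeta\log n$, then $\mathcal R_n(k_0,\Delta)\ge c(\beta,\gamma,\zeta)>0$.
\item[(c)] If $p$ and $k_0$ are fixed and $d_c\ge d/2$, then
\[
\mathcal R_n(k_0,\Delta)\ge c(\beta,p,k_0)\,n^{-\beta/(p+k_0)}(\log n)^{-1-\beta}.
\]
\end{enumerate}
\end{theorem}

In the families used for the proof, the sets $S_j$ are known, and each structural function is known up to a single sign. In part (c), each response reads at most one shared input. The difficulty therefore comes neither from variable selection nor from the complexity of individual responses. It is also invisible to the energy distance. In part (a), $Y$ is independent of $X$, so the empirical distribution of the responses has expected $\mathrm{ED}_F$ at most $1/n$.

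\subsection{High-Dimensional Consistency and Minimax Rates}

In this subsection the dimensions depend on $n$, while the structural parameters are fixed. Combining \eqref{eq:upA} with Theorem~\ref{thm:lower}(a) locates the critical response dimension.

\begin{corollary}[Critical response dimension]\label{cor:critical}
Let $d\asymp n^{a_d}$, and let $p$ and $k$ be at most polynomial in $n$. If $a_d<1$, then
\[
\mathcal R_n(0,d)=O\big(n^{-(1-a_d)\alpha/(2\alpha+1)}\big).
\]
If $a_d>1$ and Assumption~\ref{assu:single} holds, then $\liminf_n\mathcal R_n(0,d)>0$.
\end{corollary}

Above the critical dimension, \eqref{eq:upB} gives a sufficient condition for consistency. Theorem~\ref{thm:lower}(b), applied along a subsequence, shows that this condition is necessary.

\begin{corollary}[Consistency above the critical dimension]\label{cor:iff}
Suppose Assumption~\ref{assu:single} holds with $\Delta$ fixed, $k_0\ge1$, $d\ge n^{1+\gamma}$, and $\log k=o(n)$. Then
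\[
\mathcal R_n(k_0,\Delta)\to0\quad\Longleftrightarrow\quad p+k_0=o(\log n).
\]
\end{corollary}

\begin{corollary}[Minimax rate above the critical dimension]\label{cor:rate}
Suppose Assumption~\ref{assu:single} holds with Gaussian noise and $\beta\le1$. Fix $\Delta$, $p$, and $k_0\ge2$ with $p+k_0>2\beta+t$. If $d\ge n^{1+\gamma}$, $d_c\ge d/2$, and $k$ is at most polynomial in $n$, then for large $n$,
\[
c\,n^{-\beta/(p+k_0)}(\log n)^{-1-\beta}\le\mathcal R_n(k_0,\Delta)\le C\,n^{-\beta/(p+k_0)}(\log n)^2,
\]
with constants that do not depend on $n$.
\end{corollary}

The lower bound is Theorem~\ref{thm:lower}(c). For the upper bound, take $\alpha$ close enough to $\beta/t$ that $\alpha/(2\alpha+1)>\beta/(p+k_0)$, so that the second term of \eqref{eq:upB} dominates. By contrast, the exponent in Corollary~\ref{cor:critical} for $a_d<1$ involves neither $p$ nor $k_0$.

\section{Discussion}\label{sec:discussion}

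Compositional smoothness limits the complexity of each response. Our results show that this is enough to learn the joint conditional distribution when $d\le n^{1-\gamma}$, and that it is not enough when $d\ge n^{1+\gamma}$. In the second regime, a guarantee for the joint distribution requires further assumptions on the dependence, whichever loss or architecture is used. Bounded fan-out with $o(\log n)$ shared inputs is one sufficient assumption, and that bound on the number of shared inputs cannot be relaxed.

The results have several limitations. The estimator \eqref{eq:est} is an exhaustive search, and we make no claim that it can be computed efficiently or that an energy-loss minimizer attains the same bounds. The distributions in the lower bound are designed to be hard and are not meant to describe typical data. We have not determined the exact rate for $d\ll n$, the behavior within the window $d=n^{1+o(1)}$, or the exact exponent above the critical dimension when $\beta>1$.

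\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

We use two consequences of Assumption~\ref{assu:model}. A component function with smoothness $\beta$ is H\"older continuous with exponent $\beta\wedge1$. The margin bound holds for all $u>0$ with constant $C_{\rm mar}\vee r_0^{-1}$.

\subsection{Proof of Proposition~\ref{prop:cover}}

There are at most $C(p+k)^T$ trees with labeled leaves. Fix one, first for a continuous response. Set $R=\delta^{-1/\nu}$ for Student-$t$ noise and $R=\{2\log(1/\delta)\}^{1/2}$ for Gaussian noise. With probability at least $1-C\delta$, all noise leaves lie in $[-R,R]$. On that event, the anchor bound and H\"older continuity place every node value in $[-CR,CR]$.

Rescale the input box of a node in layer $i$ to the unit cube. The node then has H\"older norm at most $CR^{\beta_i\vee1}$. The unit H\"older ball has supremum-norm entropy at most $Cu^{-t_i/\beta_i}$ at radius $u$ \citep{kt1961}. Hence the admissible functions at this node can be covered at radius $\delta^{\beta_i/\beta_i^*}$, using admissible centers, with log-cardinality at most
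\[
CR^{t_i/(\beta_i\wedge1)}\delta^{-t_i/\beta_i^*}\le C\delta^{-1/\alpha},
\]
by \eqref{eq:alpha}. An error $u\le1$ in layer $i$ changes the output by at most $Cu^{\beta_i^*/\beta_i}$. Replacing every node by its center therefore changes the output by at most $C\delta$ on the truncation event.

The same argument with $R=1$ approximates each binary score uniformly within $C\delta$. By the margin bound, the thresholded values then differ with probability at most $C\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1: a resampling bound.}
Let $\|x-x'\|_\infty\le1/I$ for an integer $I\ge1$. Divide $\mathbb R$ into $I$ intervals of equal $F$-probability. Obtain $\epsilon'$ from $\epsilon$ by resampling any fixed set of coordinates within their intervals. We claim that
\begin{equation}\label{eq:modulus}
\E D\{y(x,\epsilon),y(x',\epsilon')\}\le\omega(I):=CI^{-\beta_\circ}\log(2I).
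\end{equation}
A binary score moves by at most $CI^{-\bar\beta}$, so the margin bound handles the binary responses.

For a continuous response, the truncated difference is at most $CI^{-\bar\beta}+C\sum_{l\in S_j}(|\epsilon_l-\epsilon'_l|\wedge1)^{\beta_\circ}$. Both noise families satisfy $(F^{-1})'(u)\le C\{u\wedge(1-u)\}^{-1-1/\nu}$. For $i\ge1$, the $(i+1)$st interval from the nearer end thus has length at most $CI^{-1}(I/i)^{1+1/\nu}$. Since $\beta_\circ(1+1/\nu)\le1$,
\[
\E(|\epsilon_l-\epsilon'_l|\wedge1)^{\beta_\circ}\le\frac2I+CI^{-\beta_\circ}\sum_{i\le I}\frac1i,
\]
which proves \eqref{eq:modulus}.

\medskip\noindent\textbf{Step 2: reduction to an empirical process.}
Write $P_g$ for the conditional distribution generated by $g$. By Proposition~\ref{prop:cover} and \eqref{eq:modulus}, some $g^*\in\mathcal G$ satisfies $e^*:=\cW(P_{g^*},P)\le C\delta+\omega(J)$. Let $P_n$ be the empirical measure, and put
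\[
\Xi=\max_{g\in\mathcal G,\ \phi\in\Phi}|(P_n-P)(\phi-\phi_g)|.
\]
Every $\phi\in\Phi$ satisfies $|P(\phi-\phi_{g^*})|\le e^*$. By \eqref{eq:est}, it also satisfies $|P(\phi-\phi_{\hat g})|\le e^*+2\Xi$. For $\phi=\phi^{\hat g,g^*}$ we have $\cW(P_{\hat g},P_{g^*})=P(\phi_{\hat g}-\phi_{g^*})$. The triangle inequality now gives
\begin{equation}\label{eq:oracle}
\cW(P_{\hat g},P)\le3e^*+2\Xi.
\end{equation}
The maximum defining $\Xi$ is over at most $e^{3dH}$ functions bounded by one, so $\E\Xi\le C(dH/n)^{1/2}$. Take $\delta=(d/n)^{\alpha/(2\alpha+1)}\wedge\frac12$, and take $J$ so large that $\omega(J)\le\delta$. This proves \eqref{eq:upA}.

\medskip\noindent\textbf{Step 3: noise of low fan-out.}
Let $\mathcal F_\infty$ be generated by the shared inputs, and put $\psi_\infty=\E\{\phi(X,Y)\mid\mathcal F_\infty\}$. We now regard $P_n$ and $P$ as measures on the inputs $(X,\epsilon)$. Changing a noise coordinate of fan-out $\Delta_l$ in one observation changes $P_n\phi$ by at most $\Delta_l/(nd)$. Over the coordinates that are not shared, $\sum_l\Delta_l^2\le\Delta Td$.

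By the bounded-differences inequality, given the shared inputs, $P_n(\phi-\psi_\infty)$ is centered and sub-Gaussian with variance proxy at most $T\Delta/(nd)$. Since $\log|\Phi|\le2dH$,
\begin{equation}\label{eq:local}
\E\max_\phi|(P_n-P)(\phi-\psi_\infty)|\le C(\Delta H/n)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: shared inputs.}
We use a dyadic argument of the type introduced by \citet{dudley1969}. Let $J=2^S$ be the largest power of two not exceeding $n^{1/\kappa}$. For $0\le s\le S$, let $\mathcal F_s$ record the cube containing $X$ and, for each shared noise coordinate, its quantile interval of probability $2^{-s}$. Put $\psi_s=\E\{\phi(X,Y)\mid\mathcal F_s\}$.

Let $Y^{(s)}$ be the response after the shared inputs are resampled conditionally on $\mathcal F_s$, and set $e_s=\E\{D(Y,Y^{(s)})\mid\mathcal F_\infty\}$. Since $\phi$ depends on $x$ only through its cube, $\psi_s=\E\{\phi(X,Y^{(s)})\mid\mathcal F_\infty\}$. Hence, for every $\phi$,
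\[
|\psi_\infty-\psi_s|\le e_s,\qquad|\psi_{s+1}-\psi_s|\le\E(e_s\mid\mathcal F_{s+1}).
\]
Moreover, $\E(e_s\mid\mathcal F_0)\le\omega(2^s)$ by \eqref{eq:modulus}. In particular, $\E\max_\phi|(P_n-P)(\psi_\infty-\psi_S)|\le2\omega(J)$.

Each atom $A$ of $\mathcal F_{s+1}$ satisfies $\E|(P_n-P)(A)|\le\{P(A)/n\}^{1/2}$. Each covariate cube splits into at most $2^{(s+1)k_0}$ atoms of equal probability. Summing within cubes, and then applying Cauchy--Schwarz over the $J^p$ cubes, gives for $s<S$
\[
\E\max_\phi|(P_n-P)(\psi_{s+1}-\psi_s)|\le\left\{\frac{J^p2^{(s+1)k_0}}n\right\}^{1/2}\omega(2^s)\le\frac{2^{s+1}}J\,\omega(2^s).
\]
The last inequality uses $n\ge J^{p+(k_0\vee2)}$. Finally, $\psi_0-\phi_g$ is bounded by one and constant on cubes, so its contribution to $\E\Xi$ is at most $(J^p/n)^{1/2}\le1/J$.

Adding these bounds to \eqref{eq:local} yields
\[
\E\Xi\le C(\Delta H/n)^{1/2}+CJ^{-\beta_\circ}\log^2(2J).
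\]
Taking $\delta=(\Delta/n)^{\alpha/(2\alpha+1)}\wedge\frac12$ in \eqref{eq:oracle} proves \eqref{eq:upB}. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

We first build a sparse linear system whose coefficients are controlled by a few switches. We then turn its equations into responses and its switches into shared inputs. All linear algebra is over $\F$.

\subsection{Results Used}

\begin{enumerate}
\item[(F1)] \emph{Linear proofs of proximity} \citep[Theorem~3.3 and Section~8.4]{bghsv2006}. For every $\delta>0$, there are constants $q_1,c_1>0$ such that the following holds for large $s$. Let $\mathcal U\subseteq\F^N$ be the kernel of a map computed by a circuit of two-input parity gates, of size at most $s$ including inputs. Then there are a linear map $\pi$ on $\mathcal U$ and a list of at most $s^{1+o(1)}$ tests, each reading at most $q_1$ fixed coordinates of a pair $(w,\pi')$. If $w\in\mathcal U$, then $(w,\pi(w))$ passes every test. If $w$ is at distance more than $\delta N$ from $\mathcal U$, then for every $\pi'$, at least a fraction $c_1$ of the tests fail.

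\item[(F2)] \emph{Codes} \citep{spielman1996}. There is $\delta_0\in(0,1)$ such that, for every $N$, some systematic linear code with $N$ message bits has length $O(N)$, relative distance at least $\delta_0$, and an encoder with $O(N)$ parity gates.

\item[(F3)] \emph{Expanders} \citep[see][]{py1991}. There is a constant $\Delta_1$ such that every finite set carries a multigraph of degree at most $\Delta_1$ in which each subset $A$ of at most half the vertices has at least $|A|$ outgoing edges. Consequently, if bits are placed on the vertices, the number of minority bits is at most the number of edges with unequal endpoints.

\item[(F4)] \emph{Routing} \citep{benes1965}. A fixed network with $2s-1$ layers of two-by-two crossbars realizes every permutation of $2^s$ terminals along wire-disjoint paths, by a suitable setting of the crossbars.
\end{enumerate}

Call a subspace of $\F^N$ \emph{simple} if it is defined by linear equations with at most $N$ nonzero coefficients in total.

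\begin{lemma}[Testers]\label{lem:tester}
There is an absolute constant $c_0>0$ such that the following holds for large $N$. There are $m=N^{1+o(1)}$ and a linear code $\code:\F^N\to\F^m$ of relative distance at least $\delta_0$ for which every simple subspace $\cV$ has a \emph{tester}. A tester is a homogeneous linear system in variables $(w,v)\in\F^m\times\F^{3m}$. It consists of one equation on each of the $m$ consecutive triples of $v$, together with equalities along the edges of a multigraph of degree at most $\Delta_1$ on the $4m$ variables. It has two properties:
\begin{enumerate}
\item[(i)] Every $w\in\code(\cV)$ extends to a solution.
\item[(ii)] If $w$ is at distance at least $\delta_0m/4$ from $\code(\cV)$, then every extension violates at least $c_0m$ equations.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\code_0$ be the code in (F2), of length $N_0$. Membership in $\code_0(\cV)$ can be checked with $O(N)$ parity gates: read the message, re-encode it, compare, and evaluate the equations of $\cV$. Apply (F1) to $\mathcal U=\code_0(\cV)$ with $\delta=\delta_0/8$.

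Replace each test by the condition that the bits it reads lie in the corresponding projection of the subspace $\{(w,\pi(w)):w\in\mathcal U\}$. This condition implies that the test is passed, and it consists of at most $q_1$ linear equations. By introducing partial sums as new variables, split each of these into at most $q_1$ equations with at most three variables. Every word in $\mathcal U$ extends to a solution of the resulting list. Every extension of a word at distance more than $\delta_0N_0/8$ from $\mathcal U$ violates at least a fraction $c_1/q_1^2$ of it.

Choose a multiple $m=N^{1+o(1)}$ of $N_0$ that is at least the length of this list for every $\cV$. Repeat the list as often as possible and pad it with trivial equations to reach length $m$. This loses at most a factor of two in the violated fraction. Let $\code$ consist of $m/N_0$ repetitions of $\code_0$.

Now give each equation its own triple of variables. Each original variable is then represented by a group of new variables, including its repetitions in $w$ if it is an input bit. Impose equalities along an expander on each group, as in \citet{py1991}. Property (i) follows.

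For (ii), suppose that $u$ equations are violated, and assign to each original variable the majority value of its group. By (F3), this assignment violates at most $u$ of the $m$ listed equations, and its repeated input word differs from $w$ in at most $u$ places. If $u<\delta_0m/8$, that input word is at distance more than $\delta_0N_0/8$ from $\mathcal U$. Hence $u\ge c_1m/(2q_1^2)$.
\end{proof}

\subsection{A Switched Linear System}

Fix integers $1\le L\le Q$ and $B\ge2$. There are $Q$ switches, and their positions form a vector $h\in[B]^Q$. A \emph{table} $\sigma$ has one entry $\sigma_{I,y}\in\F^{Q+2}$ for each set $I\subseteq[Q]$ of size $L$ and each $y\in[B]^I$. The $\binom QL$ entries $\sigma_{I,h_I}$ are called \emph{visible at $h$}.

A \emph{switched system} consists of $M$ linear forms in a vector of bits $r$, with $M/Q$ forms assigned to each switch. Form $j$ has a fixed scope of at most three variables. Its coefficients on that scope depend only on the position of its switch $i(j)$, and they may all be zero. Write $A_hr\in\F^M$ for the vector of values.

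\begin{proposition}[Hiding and separation]\label{prop:system}
Let $N=(Q+2)L\binom QLB^L$ be large, and let $m$ be as in Lemma~\ref{lem:tester}. There are a switched system and a linear map $\theta$ from tables to $\F^M$ with the following properties, in which all constants are absolute. The number $M$ is a multiple of $Qm$ and satisfies $M\le CQm(B\wedge\log m)$. Each variable lies in at most $\Delta_0$ scopes. For all $h$ and $\sigma$:
\begin{enumerate}
\item[(i)] If all entries of $\sigma$ visible at $h$ are zero, then $A_hr=\theta(\sigma)$ has a solution.
\item[(ii)] If all entries of $\sigma$ visible at $h$ are nonzero, then every $r$ satisfies
\[
|A_hr+\theta(\sigma)|\ge\varrho M,\qquad\text{where}\quad\varrho=\frac{c\,(Q-L+1)}{Q\,(B\wedge\log m)}\le1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Shares.} Identify $\F^N$ with the arrays $z=(z_{I,y,i})$, where $i\in I$ and $z_{I,y,i}\in\F^{Q+2}$. Define the simple subspaces
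\[
\cV_0=\Big\{z:\sum_{i\in I}z_{I,y,i}=0\text{ for all }I,y\Big\},\qquad
\cV_{i,a}=\{z:z_{I,y,i}=0\text{ whenever }i\in I\text{ and }y_i=a\},
\]
for $i\in[Q]$ and $a\in[B]$. Let $z^\sigma$ place $\sigma_{I,y}$ in the share $i=\min I$ and zero in the other shares. Then $z\in z^\sigma+\cV_0$ exactly when the shares sum to the table $\sigma$.

\emph{Testers.} To each switch $i$, assign a tester for $\cV_0$. Assign also a device that tests $\cV_{i,h_i}$, built in the first of the following ways if $B\le\log m$ and in the second way otherwise.

The first way uses $B$ testers, one for each $\cV_{i,a}$. All coefficients of tester $a$ are set to zero unless $h_i=a$. This takes $O(Bm)$ forms.

The second way uses a single set of $4m$ variables. The triple equations already have fixed scopes, so only the equality graph needs attention. Pad the variables to a power of two. For each position $a$, split the graph into at most $2\Delta_1$ matchings, and view each matching as a permutation. Take $2\Delta_1$ routing networks from (F4). Put a new variable on each internal wire, and identify both the input and the output terminals with the padded variables. For each output wire of a crossbar, require equality with the input wire selected by the routing for $a=h_i$. This equation has a fixed scope of size three. If the original equalities hold, all wire equations can be satisfied. Each violated equality forces a violated equation on its own path. Both properties in Lemma~\ref{lem:tester} are therefore preserved, with $O(m\log m)$ forms.

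\emph{Links.} Distinct testers use disjoint variables. Let $w^e\in\F^m$ be the input word of tester $e$. Put $o^e=\code(z^\sigma)$ for the testers of $\cV_0$, and $o^e=0$ for the others. Place an expander on the set of all testers. For each edge $ee'$, add the $m$ equations
\[
w^e+w^{e'}=o^e+o^{e'}.
\]
These equations do not depend on $h$; assign them to the switch of either endpoint. Pad with zero forms so that all switches have the same number of forms, a multiple of $m$. The right-hand sides define the linear map $\theta$. The bounds on $M$ and on the number of scopes containing a variable follow from the construction.

\emph{Proof of (i).} For each $(I,y)$ with $y\ne h_I$, place $\sigma_{I,y}$ in a share $i$ with $y_i\ne h_i$. Set all other shares to zero. The resulting array $z$ lies in $z^\sigma+\cV_0$ and in every $\cV_{i,h_i}$. Take $w^e=\code(z)+o^e$ for all $e$, and extend these words using Lemma~\ref{lem:tester}(i).

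\emph{Proof of (ii).} Fix $r$, and let $\bar w$ be the coordinatewise majority of the words $w^e+o^e$. By (F3), at least $\sum_e|w^e+o^e+\bar w|$ link equations are violated.

Call switch $i$ \emph{good} if $\bar w$ is at distance less than $\delta_0m/2$ from both $\code(z^\sigma+\cV_0)$ and $\code(\cV_{i,h_i})$. At most one codeword $\code(z)$ is that close to $\bar w$. If $I$ were a set of $L$ good switches, we would therefore have $\sigma_{I,h_I}=\sum_{i\in I}z_{I,h_I,i}=0$, contrary to the hypothesis. So at least $Q-L+1$ switches are not good.

For each such switch, consider the tester $e$ of a condition that fails. Either $|w^e+o^e+\bar w|\ge\delta_0m/4$, or Lemma~\ref{lem:tester}(ii) gives $c_0m$ violations within $e$. In total, at least $(Q-L+1)\{c_0\wedge(\delta_0/4)\}m$ equations are violated. Dividing by $M$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

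Let $Q,L,B$ satisfy
\begin{equation}\label{eq:params}
n\binom QLB^{-L}\le\frac14,\qquad 4M\le n^{1+\gamma}.
\end{equation}
We choose these parameters in Step~6. Steps 1--5 treat parts (b) and (c), and the modification for part (a) is given at the end.

\medskip\noindent\textbf{Step 1: a Boolean vector.}
By repeating distinct codewords of $\code$, choose labels $\ell(1),\ldots,\ell(B)\in\F^{M/Q}$ with pairwise distances at least $\delta_0M/Q$. Define
\[
Z^\sigma(h,r)=\big(A_hr+\theta(\sigma),\ \ell(h_1),\ldots,\ell(h_Q)\big)\in\F^{2M}.
\]
Say that $h$ \emph{separates} $\sigma$ and $\sigma'$ if the two tables differ in every entry visible at $h$. In that case,
\begin{equation}\label{eq:sep}
|Z^\sigma(h,r)+Z^{\sigma'}(h',r')|\ge\delta_0\varrho M\qquad\text{for all }r,h',r'.
\end{equation}
To see this, suppose that $h'$ differs from $h$ in $u$ switches. Then $A_{h'}r'$ and $A_hr'$ differ in at most $uM/Q$ places. By Proposition~\ref{prop:system}(ii), applied to $\sigma+\sigma'$ and $r+r'$, the first $M$ coordinates contribute at least $\max\{\varrho-u/Q,0\}M$. The labels contribute at least $\delta_0uM/Q$. The sum is at least $\delta_0\varrho M$.

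\medskip\noindent\textbf{Step 2: smooth structural functions.}
Let $X$ be uniform. Let $V_1,\ldots,V_Q$ be distinct shared inputs on the uniform scale, so that each is a covariate or a variable $F(\epsilon_l)$. Put $h_i=\lceil BV_i\rceil$. For each variable $r_l$ occurring in a scope, use a separate noise coordinate with uniform transform $U_l$, and put $r_l=\mathbf 1\{U_l<1/2\}$.

Every coordinate $j$ of $Z^\sigma$, including the label coordinates, belongs to one switch $i(j)$. When that switch is in position $a$, the coordinate has the form $\vartheta^\sigma_{j,a}+\sum_{l\in S_{j,a}}r_l$, where $\vartheta^\sigma_{j,a}$ is a constant bit and $S_{j,a}$ lies in a fixed scope of size at most three.

Set $\eta=\delta_0\varrho/512$ and $\tau=(\eta/B)^\beta$. By rescaling fixed smooth functions, choose the following:
\begin{itemize}
\item a function $\chi:[0,1]\to[-1,1]$ with $\chi(1-u)=-\chi(u)$ and $\chi(u)=1$ for $u\ge1/2+\eta$;
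\item functions $\lambda_a:[0,1]\to[0,1]$, $a\in[B]$, supported inside $((a-1)/B,a/B)$ and equal to one on that interval except within $\eta/B$ of its endpoints.
\end{itemize}
Define
\[
G^\sigma_j=\sum_{a=1}^B\lambda_a(V_{i(j)})\,(-1)^{\vartheta^\sigma_{j,a}}\prod_{l\in S_{j,a}}\chi(U_l).
\]
Then $|G_j^\sigma|\le1$, and
\begin{equation}\label{eq:smooth}
\Pr\{G^\sigma_j\ne(-1)^{Z^\sigma_j}\}\le8\eta.
\end{equation}
If $d_c\ge d/2$, use the continuous responses $Y_j=\tau G^\sigma_j/2$. Otherwise use the binary responses
\[
Y_j=\mathbf 1\{(1+\tau G^\sigma_j)/2-U_0\ge0\},
\]
where $U_0$ is the uniform transform of one further shared noise coordinate.

Fill the chosen block with as many copies of these $2M$ responses as possible. The copies have the same $\sigma$, $V$, and $U_0$, and separate variables $U_l$. By \eqref{eq:params}, they occupy at least $d/4$ coordinates. Set the remaining continuous responses to zero and the remaining binary scores to one. Denote the resulting distribution by $P_\sigma$.

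We check that $P_\sigma\in\mathcal P(k_0,\Delta_0)$. Each structural function has at most five arguments. The derivatives of $G_j^\sigma$ of order $s$ are bounded by $C_s(B/\eta)^s$. This remains true after composition with $F$, whose derivatives are all bounded. By interpolation, $\tau G_j^\sigma$ has $\beta$-H\"older norm bounded in terms of $\beta$ and $\nu$, which fixes $K_0$. The anchor bound holds because $\tau\le1$. The margin bound holds with constant two because $U_0$ is uniform and independent of $G^\sigma_j$. Finally, at most $3d$ variables $U_l$ are used, and each has fan-out at most $\Delta_0$.

\medskip\noindent\textbf{Step 3: an observation reveals only visible entries.}
Condition on $(X,V)$, and suppose that $\sigma$ and $\sigma'$ agree on the entries visible at $h$. By Proposition~\ref{prop:system}(i), there is $r^0$ with $A_hr^0=\theta(\sigma)+\theta(\sigma')$. In every copy, replace $U_l$ by $1-U_l$ whenever $r^0_l=1$. This preserves the distribution of the noise. Since $\chi(1-u)=-\chi(u)$, it also turns $G^\sigma$ into $G^{\sigma'}$. Hence the conditional distribution of $Y$ given $(X,V)$ is the same under $P_\sigma$ and $P_{\sigma'}$.

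\medskip\noindent\textbf{Step 4: two indistinguishable tables.}
Draw $\sigma$ uniformly and draw the sample from $P_\sigma$. Let $h^{(1)},\ldots,h^{(n)}$ be the switch positions in the sample. Form $\sigma'$ by keeping every entry that is visible at some $h^{(i)}$ and redrawing all other entries independently. By Step~3, the pair consisting of the sample and $\sigma'$ has the same distribution as the pair consisting of the sample and $\sigma$. The triangle inequality gives, for every estimator $\hat P$,
\begin{equation}\label{eq:two}
\max_\sigma\E\,\cW(\hat P,P_\sigma)\ge\tfrac12\,\E\,\cW(P_\sigma,P_{\sigma'}).
\end{equation}
Let $h$ be an independent uniform position vector. By \eqref{eq:params}, the probability that some entry visible at $h$ was kept is at most $1/4$. The probability that some redrawn entry visible at $h$ repeats its old value is at most $2^Q2^{-Q-2}=1/4$. Thus $h$ separates $\sigma$ and $\sigma'$ with probability at least $1/2$.

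\medskip\noindent\textbf{Step 5: transport separation.}
Let $P^\circ_\sigma$ be the distribution obtained by replacing $G^\sigma_j$ with $(-1)^{Z^\sigma_j}$. By \eqref{eq:smooth}, $\cW(P_\sigma,P^\circ_\sigma)\le8\eta\tau$ for either response type.

Consider the continuous case, and any coupling of $P^\circ_\sigma$ and $P^\circ_{\sigma'}$ given $X$. Whenever the position vector behind the first response separates the tables, \eqref{eq:sep} applies to every copy. The cost is then at least $\frac14\cdot\frac{\delta_0\varrho}2\cdot\tau$. Therefore
\[
\cW(P^\circ_\sigma,P^\circ_{\sigma'})\ge\frac{\tau\delta_0\varrho}8\,\Pr_h\{h\text{ separates }\sigma\text{ and }\sigma'\}.
\]
In the binary case, the responses equal $1-Z^\sigma_j$ on the event $|U_0-1/2|<\tau/2$, which has probability $\tau$. Off this event they do not depend on $\sigma$. By duality, $W$ depends only on the difference of the two measures and is homogeneous in it, so the same bound holds.

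Averaging over $(\sigma,\sigma')$ and using \eqref{eq:two}, we obtain
\begin{equation}\label{eq:final}
\mathcal R_n(k_0,\Delta)\ge\frac12\left(\frac{\tau\delta_0\varrho}{16}-16\eta\tau\right)=\frac{\tau\delta_0\varrho}{64}\ge c(\beta)\,\varrho^{1+\beta}B^{-\beta}.
\end{equation}

\medskip\noindent\textbf{Step 6: choice of parameters.}
For part (c), take $Q=L=p+k_0$ and $B=\lceil(4n)^{1/Q}\rceil$. The continuous block is used, so $U_0$ is not needed. We have $N\asymp n$, $M=n^{1+o(1)}$, and $\varrho\asymp1/\log n$. Thus \eqref{eq:params} holds for large $n$, and \eqref{eq:final} gives the claim.

For part (b), let $B>4$ be a constant and take
\[
L=\left\lceil\frac{\log(4n)}{\log(B/4)}\right\rceil,\qquad Q=2L.
\]
Since $\binom QL\le4^L$, the first condition in \eqref{eq:params} holds. Also $N\le(Q+2)L(4B)^L$, so
\[
M\le n^{\log(4B)/\log(B/4)+o(1)}.
\]
Choose $B=B(\gamma,\zeta)$ so large that $4M\le n^{1+\gamma}$ and $Q+1\le\zeta\log n$ for large $n$. There are then enough shared inputs for $V$ and $U_0$. Since $\varrho\ge c/B$, the right side of \eqref{eq:final} is at least a positive constant.

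For part (a), use the parameters of part (b) with $\zeta=1$, but give each copy its own table and its own noise coordinates for $V$ and $U_0$. At most $5d$ noise coordinates are used, and each has fan-out at most $2M\le\Delta$. Draw the tables independently and apply Steps~3 and~4 to each copy. Any coupling of two full response vectors induces a coupling for each copy, so the bounds in Step~5 add over the copies. Hence \eqref{eq:final} holds again. \qed

\end{document}
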